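# How long can one signal remain least favourable?

Claude

*Autonomous unpublished manuscript*

Oracle inequalities for series estimators are usually shown to be sharp by means of a signal that changes with the sample size $n$. We ask what remains when the signal is fixed and is observed in white Gaussian noise of known level $n^{-1/2}$. For term-by-term oracles on $n$ coefficients, the classical factor $2\ln n$ drops to $2\ln n/\ln\ln n$ on logarithmic average over $n$, and to $2\ln n/(e\ln\ln n)$ along a subsequence that depends on the signal. The Efromovich–Pinsker estimator attains both bounds, and no estimator can improve either constant for all signals. For a fixed partition into blocks of logarithmic length, we find the exact minimax value of the lower limit of the ratio to the block-linear oracle. This value exceeds one.

*Keywords:* delay differential equation; Efromovich–Pinsker estimator; individual lower bound; oracle inequality; wavelets

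## 1. Oracle inequalities for a fixed signal

Consider estimation of a square-integrable signal from its noisy Fourier or wavelet coefficients. Efromovich (2000) compares the mean integrated squared error (MISE) of the Efromovich–Pinsker (EP) estimator with the MISE of a block-linear oracle. He notes that the linear oracle, whose blocks have length one, cannot be mimicked. Logarithmic blocks, of the kind studied by Hall *et al.* (1998), give a bounded ratio of risks, and under further conditions the ratio is asymptotically at most one. His Theorem 1 concerns *one* signal as $n\to\infty$. How far can such statements be improved?

The standard answer is the lower bound of Donoho and Johnstone (1994): with $n$ coefficients, the minimax ratio to the term-by-term keep-or-kill oracle is asymptotic to $2\ln n$. Rigollet and Tsybakov (2011) stress that this bound comes from a small set of signals. Methods that adapt to sparsity replace $\ln n$ by $\ln(n/k)$ when $k$ coefficients matter (Zhang 2005; Abramovich *et al.* 2006), but this gives no first-order gain if $k=n^{o(1)}$. For blocks of length $\ln n$, the oracle inequality of Cai (1999) has the constant $4.505$; see also Cai and Zhou (2009). All these oracle bounds treat each sample size separately.

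Fixed-signal asymptotics can differ from minimax asymptotics, as Brown *et al.* (1997) showed in their study of superefficiency. Efromovich (2004) gives lower bounds for particular blockwise estimators at the zero signal. Individual lower bounds for arbitrary estimators, such as those of Antos *et al.* (2000), concern rates of convergence along a subsequence.

Here we obtain matching bounds for the oracle ratio of one signal at many sample sizes. The mechanism is simple. The ratio can be of order $\ln n$ only if the coefficients near the detection boundary account for a fixed fraction of the oracle's risk. As $n$ grows these coefficients are detected, so smaller ones must be waiting to replace them. But the oracle is already paying for the smaller ones.

For blocks of length one, this balance is a delay differential inequality. It yields the factors $2\ln n/\ln\ln n$ and $2\ln n/(e\ln\ln n)$, and also the exact constant for every window of sample sizes $[n,n(\ln n)^a]$ (Theorem 1). For logarithmic blocks that do not depend on $n$, the balance is described by a Mellin transform (Theorem 2). Sections 2 and 3 prepare the upper and lower bounds.

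## 2. The Efromovich–Pinsker estimator and its oracle

In any orthonormal basis, the filtering model takes the form
$$Y_j=\theta_j+n^{-1/2}\xi_j,\qquad j=1,2,\dots,$$
where $\theta\in\ell_2$ and the $\xi_j$ are independent standard normal. An estimator $\hat\theta$ is an arbitrary sequence of statistics $\hat\theta_n$; no relation between different $n$ is required. Its normalized MISE is $R_n=n\mathrm E\|\hat\theta_n-\theta\|^2$. Put
$$h(u)=\frac u{1+u},\qquad g_d(u)=u\,h(u)I(u\le d),\qquad J(u)=\frac{u-\ln(1+u)}2 .$$
Note that $g_d\le dh$, and that $h(u)+g_d(u)=u$ for $u\le d$.

Divide the indices into consecutive blocks of lengths $L_1,L_2,\dots$, which do not depend on $n$. Let $\Theta_k$ be the mean of $\theta_j^2$ over block $k$. The block-linear oracle keeps the observations in the first $k_n$ blocks, which contain $A_n\ge1$ indices; for wavelets these represent the scaling coefficients. It multiplies block $k$ by the best linear weight $h(n\Theta_k)$ when $k_n<k\le S_n$, and it discards all later blocks. Its normalized MISE is
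$$R_n^*=A_n+\sum_{k_n<k\le S_n}L_kh(n\Theta_k)+\sum_{k>S_n}L_kn\Theta_k. \tag{1}$$
We study $\rho_n=R_n/R_n^*$. Clearly
$$R_n^*\ge\max\{A_n,H(n)\},\qquad\text{where } H(r)=\sum_{k\ge1}L_kh(r\Theta_k). \tag{2}$$

The EP estimator with threshold $d$ (Efromovich and Pinsker 1984) replaces the oracle's weight by $(1-1/Z_k)I(Z_k>1+d)$, where $Z_k$ is the mean of $nY_j^2$ over block $k$. To study one block, let $X=\mu+\xi\in\mathbb R^L$ with standard normal $\xi$. Put $u=|\mu|^2/L$, $Z=|X|^2/L$ and
$$r(u)=L^{-1}\mathrm E\big|(1-1/Z)I(Z>1+d)X-\mu\big|^2 .$$
The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** (a) *Let $L=1$, $n\ge3$ and $1+d=2\ln n+\ln\ln n$. There is an increasing sequence $D_n\sim2\ln n$ such that, for all $u$,*
$$r(u)\le C/n+Ch(u)+uI(u\le D_n).$$

(b) *Fix $d,\varepsilon>0$. For all sufficiently large $L$ and all $u$,*
$$r(u)\le(1+\varepsilon)h(u)+g_{d+\varepsilon}(u)+e^{-L(J(d)-\varepsilon)}.$$

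*Proof.* (a) Put $\lambda=\sqrt{1+d}$ and $D_n=(\lambda+\sqrt\lambda)^2$. The loss is at most
$$uI(|X|\le\lambda)+(|\xi|+1)^2I(|X|>\lambda).$$
If $u>D_n$, then $x=|\mu|-\lambda>\sqrt\lambda$, and the first term has mean at most $(x+x^2)^2e^{-x^2/2}\le Ch(u)$.

The second term has mean at most $4\le8h(u)$ if $u\ge1$. If $u<1$, its mean is at most $\mathrm E(|X|+2)^2I(|X|>\lambda)$. This is an even function of $\mu$ whose second derivative is bounded on $[-1,1]$, uniformly in $\lambda$. Its value at zero is at most $C\lambda e^{-\lambda^2/2}\le C/n$. It is therefore at most $C/n+Cu$, and $u\le2h(u)$.

(b) Choose $\delta\in(0,1)$ with $1+\sqrt\delta<\sqrt{1+d}$. First let $u\ge\delta$. On the event $Z>1+d$, the loss divided by $L$ equals
$$\frac{|\xi|^2}L-\frac{2\langle\xi,X\rangle}{LZ}+\frac1Z,$$
and it is at most $(1+|\xi|/\sqrt L)^2$. As $L\to\infty$, the displayed expression is $h(u)+o_P(1)$ uniformly in $u$, because $Z/(1+u)\to1$ in probability and $\langle\xi,X\rangle/L=1+O_P(\sqrt{(1+u)/L})$. By uniform integrability,
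$$r(u)=h(u)+uh(u)P(Z\le1+d)+o(1).$$
For $u>d+\varepsilon$, Chebyshev's inequality bounds the middle term by $u(2+4u)/\{L(u-d)^2\}$, which is uniformly $o(1)$. The $o(1)$ terms are eventually smaller than $\varepsilon h(\delta)$.

Now let $u<\delta$. Then $u=h(u)+g_{d+\varepsilon}(u)$ and $r(u)\le u+4\mathrm E\,ZI(Z>1+d)$. Define $x_u>0$ by $1+x_u=(\sqrt{1+d}-\sqrt u)^2$. Chernoff's inequality gives
$$P(Z>1+d)\le P\{|\xi|^2>L(1+x_u)\}\le e^{-LJ(x_u)}.$$
Each moment of $Z$ is uniformly bounded, so Hölder's inequality gives $\mathrm E\,ZI(Z>1+d)\le C_se^{-(1-1/s)LJ(x_u)}$ for every $s>1$. For $1/L\le u<\delta$ this is eventually at most $\varepsilon h(u)/4$. For $u<1/L$ we have $x_u\to d$, so with $s$ large it is eventually at most $e^{-L(J(d)-\varepsilon)}/4$. $\square$

## 3. One signal for many sample sizes

A bound on the Bayes risk produces a difficult signal for each $n$ separately. We need the same signal for all $n$, although an estimator may aim at a different signal for each $n$. The following lemma deals with this.

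Take disjoint finite groups of indices. Consider a prior under which the corresponding subvectors $\theta^{(i)}$ are independent and have non-random squared norms $w_i>0$, with $\sum w_i<\infty$. All other coefficients are zero. Let $B_{ni}$ be $n$ times the Bayes risk for estimating $\theta^{(i)}$.

**Lemma 2.** *For each $n$ in a set $\mathcal N$ of sample sizes, let $I_n$ be a finite non-empty set of groups. Put $B_n=\sum_{i\in I_n}B_{ni}$ and $v_n=n\max_{i\in I_n}w_i$. Suppose that $0<\varepsilon<1$ and*
$$\sum_{n\in\mathcal N}\exp\{-\varepsilon^2B_n/(8v_n)\}<\varepsilon. \tag{3}$$
*Then for every estimator there is a realization $\theta$ of the prior such that $R_n\ge(1-\varepsilon)^2B_n$ for all $n\in\mathcal N$.*

*Proof.* Fix $n$. Project the estimate of $\theta^{(i)}$ onto the ball of radius $\sqrt{w_i}$, which can only reduce its loss. Let $U_i$ be $n$ times the resulting squared error. For $i\in I_n$ we have $U_i\le4v_n$, so with $s=\varepsilon/(4v_n)$,
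$$e^{-sU_i}\le1-s(1-\varepsilon/2)U_i .$$
Given the data, the $U_i$ are independent. Moreover $\mathrm E(U_i\mid Y)\ge V_i$, where $V_i$ is $n$ times the total posterior variance of $\theta^{(i)}$. Each $V_i$ depends only on the data in group $i$, so the $V_i$ are independent, with means $B_{ni}$. Hence
$$\mathrm E\exp\Big(-s\sum_{I_n}U_i\Big)\le\prod_{I_n}\{1-s(1-\varepsilon/2)B_{ni}\}\le e^{-s(1-\varepsilon/2)B_n}.$$

Let $q_n(\theta)$ be the conditional probability, given $\theta$, that $\sum_{I_n}U_i\le(1-\varepsilon)B_n$. Markov's inequality gives $\mathrm Eq_n\le\exp\{-\varepsilon^2B_n/(8v_n)\}$. By (3), some realization satisfies $\sum_{\mathcal N}q_n(\theta)<\varepsilon$, and this realization has the required property. $\square$

Within a group we use a block version of the familiar single-spike prior (Johnstone 2019). The group consists of $M$ blocks of length $L$. One block, chosen uniformly, carries a vector that is uniform on the sphere of radius $\sqrt{Lu}$, and the others are zero. Let $B(M,L,u)$ be the Bayes risk under standard normal noise.

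**Lemma 3.** *Fix $\varepsilon\in(0,1)$.*

(a) *As $M\to\infty$, $B(M,1,u)\ge(1-o(1))u$ uniformly over $0<u\le2(1-\varepsilon)\ln M$.*

(b) *Let $L\to\infty$, with $u$ in a compact subset of $(0,\infty)$. Uniformly in $u$ and $M$, we have $B(M,L,u)\ge(1-o(1))Lh(u)$. If also $LJ(u)\le(1-\varepsilon)\ln M$, then $B(M,L,u)\ge(1-o(1))Lu$.*

*Proof.* Let $k_0$ be the chosen block, and let $\Lambda_k$ be the likelihood ratio of signal against no signal in block $k$. The posterior probabilities of the blocks are $\pi_k=\Lambda_k/\sum_l\Lambda_l$. The posterior mean has squared norm at most $Lu\sum\pi_k^2$, and $\mathrm E\sum\pi_k^2=\mathrm E\pi_{k_0}$. Thus $B\ge Lu(1-\mathrm E\pi_{k_0})$.

The data have density $M^{-1}\sum_l\Lambda_l$ relative to pure noise, so $\mathrm E(1/\sum_l\Lambda_l)=1/M$. Therefore
$$\mathrm E\pi_{k_0}\le P(\Lambda_{k_0}>M^{1-\varepsilon/2})+M^{-\varepsilon/2}. \tag{4}$$
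For $L=1$ we have $\ln\Lambda_{k_0}\le u/2+\sqrt u|\xi|$, and (a) follows.

For (b), let $X$ be the observation in block $k_0$, so that $|X|^2=L(1+u)+O_P(\sqrt L)$. The likelihood ratio for a sphere of radius $\varrho$ is $e^{-\varrho^2/2}\int\cosh(\varrho\langle\omega,X\rangle)\,d\omega$, where $d\omega$ is uniform on the unit sphere. The integral increases with $\varrho$. The prior $N(0,uI)$ is a mixture of spheres, and it gives probability bounded away from zero to $Lu\le\varrho^2\le Lu+u\sqrt L$. Comparison with its likelihood ratio yields
$$\ln\Lambda_{k_0}\le-\frac L2\ln(1+u)+\frac{u|X|^2}{2(1+u)}+O(\sqrt L)=LJ(u)+O_P(\sqrt L).$$
Together with (4), this proves the second assertion of (b).

For the first assertion, reveal $k_0$. The cosine $t$ of the angle between the signal and $X$ has posterior density proportional to $e^{\eta t}(1-t^2)^{(L-3)/2}$, where $\eta=\sqrt{Lu}\,|X|$. Let $\tau\ge0$ be its posterior mean. Integration by parts gives
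$$(L-1)\tau=\eta\,\mathrm E(1-t^2\mid X)\le\eta(1-\tau^2).$$
Since $\eta/L=\sqrt{u(1+u)}+o_P(1)$, we obtain $\tau^2\le h(u)+o_P(1)$. The posterior variance is $Lu(1-\tau^2)\ge L\{h(u)-o_P(1)\}$, as required. $\square$

## 4. The linear oracle

In this section $L_k=1$, $A_n=1$ and $S_n=n$, so (1) is the risk of the linear oracle. The keep-or-kill oracle has the larger risk obtained by replacing $h(u)$ in (1) with $\min(u,1)$. Put
$$b_n=\frac{2\ln n}{\ln\ln n}.$$

For $c>0$, let $y_c$ be the continuous solution of
$$y_c(s)=1\quad(s\le0),\qquad y_c'(s)=-c\,y_c(s-1)\quad(s>0).$$
Define
$$c^*(a)=\sup\{c:\ y_c>0\text{ on }[0,a]\}.$$
Solving the equation step by step gives $c^*(a)=1/a$ for $a\le1$ and $c^*(2)=2-\sqrt2$. Lemma 4 below shows that $c^*(a)$ decreases to $1/e$.

**Theorem 1.** *Let the infima be over all estimators and the suprema over all $\theta\in\ell_2$. For every fixed $a>0$,*
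$$\lim_{n\to\infty}\ \inf_{\hat\theta}\sup_\theta\ \min_{n\le m\le n(\ln n)^a}\frac{\rho_m}{b_m}=c^*(a). \tag{5}$$
*Furthermore,*
$$\inf_{\hat\theta}\sup_\theta\ \liminf_{n\to\infty}\frac{\rho_n}{b_n}=\frac1e \tag{6}$$
*and*
$$\inf_{\hat\theta}\sup_\theta\ \limsup_{n\to\infty}\frac1{\ln n}\sum_{m=3}^n\frac1m\,\frac{\rho_m}{b_m}=1. \tag{7}$$
*Equality (7) also holds with $\liminf$ in place of $\limsup$. All these values are attained by the EP estimator with $1+d=2\ln n+\ln\ln n$. The same assertions hold for the keep-or-kill oracle.*

By (7), for this EP estimator and any fixed signal, the sample sizes at which $\rho_n\ge\varepsilon\ln n$ have logarithmic density zero, for every $\varepsilon>0$. By (6), every estimator has a signal at which it loses a factor of at least $(1/e-\varepsilon)b_n$ for *all* large $n$.

We begin with two facts about the delay equation. They are of a standard kind, and the critical value $1/e$ is classical (Győri and Ladas 1991).

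**Lemma 4.** *Suppose that $x$ is positive, non-increasing and Lipschitz on $[-1,a]$, and that $x'(s)\le-cx(s-1)$ almost everywhere on $(0,a)$. Then $y_c>0$ on $[0,a]$. Also, $c^*(a)\downarrow1/e$ as $a\to\infty$.*

*Proof.* Put $q(s)=x'(s)+cx(s-1)I(s>0)\le0$. Integration by parts gives, for $0<z\le a$,
$$x(z)=x(-1)y_c(z)+\int_{-1}^zy_c(z-1-s)q(s)\,ds .$$
If $z$ were the first zero of $y_c$, this would give $x(z)\le0$. The first assertion follows.

Taking $x(s)=e^{-s}$ shows that $c^*(a)\ge1/e$. Taking $x=y_{c'}$ with $c'>c$ shows that $y_c>0$ on $[0,a]$ whenever $c<c^*(a)$. It remains to prove that $y_c$ has a zero when $c>1/e$.

Suppose it has none, and put $w(s)=y_c(s-1)/y_c(s)\ge1$. For $s\ge1$ we have $\ln w(s)=c\int_{s-1}^sw$. Since $e^v\ge ev$, induction gives $w\ge(ec)^k$ on $[k,\infty)$. On the other hand, integrating the equation over $[s,s+1/2]$ gives $y_c(s)\ge(c/2)y_c(s-1/2)$ for $s\ge0$. Hence $w\le4/c^2$ on $[1,\infty)$, a contradiction. $\square$

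*Proof of the upper bounds in Theorem 1.* It suffices to treat the linear oracle. By Lemma 1(a),
$$R_m\le CR_m^*+\sum_jm\theta_j^2I(m\theta_j^2\le D_m). \tag{8}$$
This settles the case $\theta=0$. For $\theta\ne0$ put
$$W(t)=\sum_j\min(1,e^t\theta_j^2).$$
This function is positive, non-decreasing and locally Lipschitz. For any $D>0$ and almost every $t$,
$$\sum_je^t\theta_j^2I(e^t\theta_j^2\le D)=DW'(t-\ln D).$$

Let $T\to\infty$ and $\ell=\ln T$. Let $D$ be the value of $D_m$ at $m=\lceil e^{T+a\ell}\rceil$, and put $\ell_1=\ln(D/\ell)$. Then $D\sim2T$, $\ell_1\sim\ell$ and $\ell-\ell_1\to\infty$.

Take $t\in[T,T+a\ell_1]$ and $m=\lceil e^t\rceil$. The sum in (8) is at most $me^{-t}DW'(t-\ln D)$. The inequality $\min(1,u/\ell)\le(1+1/\ell)h(u)$ and (2) give
$$W(t-\ln\ell)\le(1+1/\ell)R_m^*.$$
Since $b_m\sim D/\ell_1$, we obtain, uniformly in $\theta$ and for almost every such $t$,
$$\frac{\rho_m}{b_m}\le o(1)+(1+o(1))\frac{\ell_1W'(t-\ln D)}{W(t-\ln D+\ell_1)}. \tag{9}$$

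To prove (5), take $T=\ln n$. For large $n$, all the integers $m$ above lie in $[n,n(\ln n)^a]$. Fix $c_1>c>c^*(a)$, and suppose that $\rho_m/b_m\ge c_1$ throughout this window. If $n$ is large, independently of $\theta$, then (9) shows that
$$x(s)=W\{T-\ln D+(a-s)\ell_1\}$$
satisfies the hypotheses of Lemma 4. This gives $c\le c^*(a)$, a contradiction. The upper bound in (5) follows, and letting $a\to\infty$ gives the upper bound in (6).

For (7), take $a=1$. On $[T,T+\ell_1]$ the denominator in (9) is at least $W(T-\ln D+\ell_1)$, while the integral of $W'(t-\ln D)$ is at most the same number. Thus
$$\int_T^{T+\ell_1}\frac{\rho_{\lceil e^t\rceil}}{b_{\lceil e^t\rceil}}\,dt\le(1+o(1))\ell_1 .$$
Add these bounds over consecutive intervals. Each $m$ corresponds to an interval of $t$ of length $\ln\{m/(m-1)\}\ge1/m$, so the upper bound in (7) follows. $\square$

For the lower bounds we first show that any sufficiently sparse list of magnitudes can be hidden among the indices. Fix $\varepsilon\in(0,1/4)$ and put $\Delta(t)=2(1-2\varepsilon)t$. For a finite or infinite sequence $s_1\le s_2\le\cdots$, define $N(t)=\#\{i:s_i\le t\}$ and
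$$W(t)=\sum_i\min(1,e^{t-s_i}),\qquad V(t)=\sum_ie^{t-s_i}I\{0\le t-s_i\le\ln\Delta(t)\}.$$

**Lemma 5.** *There is $t_0=t_0(\varepsilon)$ with the following property. Suppose that $s_1\ge t_0$ and $N(t)\le e^{\varepsilon t/2}$ for all $t$. Then for every estimator there is $\theta\in\ell_2$ such that, for both oracles,*
$$\rho_n\ge(1-\varepsilon)^3\frac{V(t)}{1+W(t)}$$
*whenever $t=\ln n\ge t_0$ and $V(t)\ge t^3$.*

*Proof.* Starting at index 2, form consecutive groups of sizes $M_i=\lceil e^{(1-\varepsilon)s_i}\rceil$. Independently in each group, place one coefficient $\pm e^{-s_i/2}$, with uniform position and sign. The bound on $N$ ensures that $\theta\in\ell_2$.

For large $t=\ln n$, the groups with $s_i\le t$ end by index $1+2e^{(1-\varepsilon/2)t}\le n$. Every other non-zero coefficient has $n\theta_j^2<1$. Hence both oracle risks are at most $1+W(t)$.

Let $I_n$ consist of the groups that contribute to $V(t)$. For large $t$ they satisfy
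$$e^{t-s_i}\le\Delta(t)\le2(1-\varepsilon)^2\{t-\ln\Delta(t)\}\le2(1-\varepsilon)\ln M_i .$$
Lemma 3(a) gives $B_n\ge(1-\varepsilon)V(t)$, and clearly $v_n\le2t$. When $V(t)\ge t^3$, the corresponding term of (3) is at most $\exp\{-\varepsilon^2(1-\varepsilon)(\ln n)^2/16\}$. These bounds are summable, so Lemma 2 applies if $t_0$ is large enough. $\square$

*Proof of the lower bounds in Theorem 1.* For (5) and (6) we take $N=\lfloor F\rfloor$, where $F$ is non-decreasing, right-continuous and piecewise smooth. Write $\Delta=\Delta(t)$. Integration by parts gives
$$W(t)\le\int_0^\infty e^{-v}F(t+v)\,dv,\qquad V(t)\ge\Delta\int_0^{\ln\Delta}e^{-v}F'(t-\ln\Delta+v)\,dv-2\Delta. \tag{10}$$

*The bound in (6).* Let $F(t)=\exp(t/\ln t)$ from a sufficiently large point onwards, and let $F=0$ before that point. Since $F(t+v)\le F(t)e^{v/\ln t}$, we have $W(t)\le(1+o(1))F(t)$. Uniformly for bounded $v$,
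$$F'(t-\ln\Delta+v)\sim\frac{F(t)}{e\ln t}.$$
So $V(t)\ge(1-o(1))\Delta F(t)/(e\ln t)$, which eventually exceeds $t^3$. Lemma 5 gives a signal with
$$\liminf_{n\to\infty}\rho_n/b_n\ge(1-\varepsilon)^3(1-2\varepsilon)/e .$$
Let $\varepsilon\to0$.

*The bound in (5).* Take $c<c^*(a)$, and choose $\delta>0$ such that $y_c>0$ on $[0,a+2\delta]$. With $T=\ln n$ and $\ell=\ln T$, put
$$F(T+\ell z)=T^4\,y_c(a+\delta-1-z)\,I(z\ge-1-\delta).$$
The hypotheses of Lemma 5 hold for large $n$. Uniformly for $t\in[T,T+a\ell]$ we have $F(t)\asymp T^4$, $W(t)\le F(t)+O(T^4/\ell)$ and $\ln\Delta=\ell+O(1)$. For bounded $v$, the delay equation gives
$$F'(t-\ln\Delta+v)\sim cF(t)/\ell.$$
By (10), $V(t)\ge(1-o(1))c\Delta F(t)/\ell\ge t^3$. Thus every estimator has a signal with $\rho_m/b_m\ge(1-\varepsilon)^3(1-2\varepsilon)c-o(1)$ throughout the window, and the $o(1)$ term does not depend on the estimator. Let $\varepsilon\to0$ and $c\uparrow c^*(a)$.

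*The bound in (7).* Fix an integer $Q\ge2$. For every sufficiently large $j$, place $Q^j$ of the points $s_i$ at $\tau_j=(1+\varepsilon)j\ln j$. The hypotheses of Lemma 5 hold. We have $\Delta(\tau_j)=O(j\ln j)$ and $\tau_{j+l}-\tau_j\ge(1+\varepsilon)l\ln j$. Hence the intervals $[\tau_j,\tau_j+\ln\Delta(\tau_j)]$ are eventually disjoint, and on the $j$th interval
$$V(t)\ge Q^je^{t-\tau_j}\ge t^3,\qquad 1+W(t)\le Q^j\Big\{\frac Q{Q-1}+o(1)\Big\}.$$
The number of integers $m$ with $\ln m$ in this interval is asymptotic to $e^{\tau_j}\Delta(\tau_j)$, and for these integers $b_m\sim2\tau_j/\ln j$. Their contribution to $\sum\rho_m/(mb_m)$ is therefore at least
$$\{(1-\varepsilon)^3(1-2\varepsilon)(1-1/Q)-o(1)\}\ln j .$$
The sum of $\ln j$ over the intervals that end before $\ln n$ is asymptotic to $(\ln n)/(1+\varepsilon)$. Letting $\varepsilon\to0$ and $Q\to\infty$ proves the lower bound in (7), with $\liminf$ in place of $\limsup$. $\square$

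## 5. The block-linear oracle with logarithmic blocks

Now assume that
$$\frac{L_k}{\ln k}\to\beta\in(0,\infty),\qquad\frac{\ln S_n}{\ln n}\to1,\qquad A_n\to\infty,\qquad\frac{\ln A_n}{\ln n}\to\gamma\in[0,1). \tag{11}$$
For wavelets, this covers blocks of length about $\beta j\ln2$ on the $j$th scale, with scales up to $\log_2n$. The primary resolution used by Efromovich (2000) corresponds to $\gamma=1/(2N+1)$, where $N$ is the wavelet regularity.

For $0\le p\le1$, define $d(p)\ge0$ by $\beta J(d(p))=1-p$. Put
$$K(p,d)=1+\frac{\sin\pi p}{\pi}\int_0^d\frac{u^{1-p}}{1+u}\,du,\qquad K^*=\max_{\gamma\le p\le1}K(p,d(p)).$$

**Theorem 2.** *Under (11),*
$$\inf_{\hat\theta}\sup_{\theta\in\ell_2}\ \liminf_{n\to\infty}\rho_n=K^*. \tag{12}$$
*The infimum is attained by a data-driven linear combination of EP estimators. The EP estimator with a fixed threshold $d>d(\gamma)$ satisfies, for every $\theta\in\ell_2$,*
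$$\limsup_{n\to\infty}\rho_n\le1+d,\qquad\liminf_{n\to\infty}\rho_n\le\max_{\gamma\le p\le1}K(p,d). \tag{13}$$

Since $K^*>1$, no estimator mimics this oracle sharply at every signal, even along a subsequence chosen with knowledge of the signal.

For a numerical illustration, take $\beta=1$ and $\gamma=0$. As $d\downarrow d(0)$, the first bound in (13) tends to $4.505\ldots$, which is Cai's constant. The second tends to about $1.51$. The optimal value $K^*$ is about $1.34$, and the maximum occurs near $p=0.37$.

The next lemma takes the place of the delay inequality. It is a Mellin transform comparison of the type associated with Pólya peaks (Drasin and Shea 1972), and we prove it directly. Put $G_d(r)=\sum_kL_kg_d(r\Theta_k)$, and note that for $0<p<1$,
$$K(p,d)-1=\frac{\int_0^\infty g_d(u)u^{-p-1}du}{\int_0^\infty h(u)u^{-p-1}du}. \tag{14}$$

**Lemma 6.** *Let $\theta\ne0$ and $p=\liminf_{r\to\infty}\ln H(r)/\ln r$. Then $0\le p\le1$ and, for every $d>0$,*
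$$\liminf_{n\to\infty}G_d(n)/H(n)\le K(p,d)-1.$$

*Proof.* The function $H$ is positive and increasing, and $H(r)\le r\|\theta\|^2$. So $0\le p\le1$. Fix $\kappa>K(p,d)-1$ and $\eta>0$. For $q<1$ put
$$\Psi_q(u)=\int_0^uv^{-q-1}\{g_d(v)-\kappa h(v)\}\,dv .$$

There are $U\ge d$ and $\delta>0$ such that $\Psi_q(U)\le0$ for all $q\in(p-\delta,p)$. For $p<1$ this follows by continuity from $\Psi_p(\infty)<0$; here we use (14) if $p>0$, and $\Psi_0(\infty)=-\infty$ if $p=0$. For $p=1$ it follows because $\Psi_q(d)\to-\infty$ as $q\uparrow1$.

For these $q$ we have $\Psi_q(u)\le0$ when $u\ge U$. When $u\le U$, we have $u^q\Psi_q(u)\le u^2\le C_0h(u)$, where $C_0=U(1+U)$ does not depend on $q$. Rescaling and summing over the blocks gives
$$\int_0^rs^{-q-1}\{G_d(s)-\kappa H(s)\}\,ds\le C_0r^{-q}H(r). \tag{15}$$

Suppose that $G_d\ge(\kappa+\eta)H$ on some half-line $[r_0,\infty)$. Choose $q\in(p-\delta,p)$ with $q+\eta/(2C_0)>p$, and put $\Phi(r)=\int_{r_0}^rs^{-q-1}H(s)\,ds$. Since $q<p$, we have $\Phi(r)\to\infty$. By (15),
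$$\eta\Phi(r)-O(1)\le C_0r\Phi'(r),$$
so eventually $r\Phi'(r)\ge\eta\Phi(r)/(2C_0)$. It follows that $H(r)=r^{q+1}\Phi'(r)$ is eventually at least a positive multiple of $r^{q+\eta/(2C_0)}$. This contradicts the definition of $p$.

Thus $G_d(r)<(\kappa+\eta)H(r)$ for arbitrarily large $r$. For $n=\lceil r\rceil$ we have $G_d(n)\le(n/r)^2G_d(r)$ and $H(n)\ge H(r)$, which completes the proof. $\square$

*Proof of the upper bounds in Theorem 2.* Fix $\theta$. Let $p_0$ be the exponent in Lemma 6, with $p_0=0$ if $\theta=0$, and put $p=\max(p_0,\gamma)$. By (2) and (11), $R_n^*\to\infty$ and $R_n^*\ge n^{p-o(1)}$.

Let $d>d(p)$, and take $\varepsilon$ so small that $\beta(J(d)-\varepsilon)>1-p$. Then, for some $\eta>0$,
$$\sum_{k\le S_n}L_ke^{-L_k(J(d)-\varepsilon)}=O(1+n^{p-\eta})=o(R_n^*).$$
Since $k_n\to\infty$, Lemma 1(b) eventually applies to every block that is shrunk. The EP estimator with threshold $d$ therefore satisfies
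$$R_n\le(1+\varepsilon+o(1))R_n^*+G_{d+\varepsilon}(n). \tag{16}$$
Because $G_{d+\varepsilon}\le(d+\varepsilon)H$, this gives $\limsup\rho_n\le1+d$.

If $\theta=0$ or $p_0<\gamma$, then $H(n)=o(A_n)$ along a subsequence, so $\liminf\rho_n\le1$. Otherwise $p=p_0$ and Lemma 6 applies. In both cases, letting $\varepsilon\to0$ gives
$$\liminf_{n\to\infty}\rho_n\le K(p,d). \tag{17}$$
Since $d(p)\le d(\gamma)$, this proves (13).

To adapt the threshold to $p$, we use sample cloning and linear aggregation (Nemirovski 2000). Put $\alpha=A_n^{-1/3}/2$, let $\zeta$ be an independent standard normal sequence, and set
$$Y'=Y+\sqrt{\frac{\alpha}{(1-\alpha)n}}\,\zeta,\qquad Y''=Y-\sqrt{\frac{1-\alpha}{\alpha n}}\,\zeta .$$
These are independent observations of $\theta$, with sample sizes $n'=(1-\alpha)n$ and $\alpha n$.

Fix an enumeration of the positive rationals, and take its first $\lceil A_n^{1/3}\rceil$ members as thresholds. Compute the corresponding EP estimates from $Y'$, using $n'$ in the weights and keeping $k_n$ and $S_n$. Project $Y''$ orthogonally onto their linear span. Conditioning on $Y'$ shows that the normalized risk of the projection exceeds that of any candidate by at most
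$$\lceil A_n^{1/3}\rceil/\alpha=o(R_n^*).$$
Averaging over $\zeta$ removes the randomization without increasing the risk.

We have $n'/n\to1$, and $G_{d+\varepsilon}(n')\le G_{d+2\varepsilon}(n)$ for large $n$. So this one estimator satisfies (16), with $2\varepsilon$ in place of $\varepsilon$, for every rational $d>d(p)$. It therefore satisfies (17) for all such $d$. Letting $d\downarrow d(p)$ gives $\liminf\rho_n\le K(p,d(p))\le K^*$. $\square$

*Proof of the lower bound in Theorem 2.* Fix $p\in(\gamma,1)$ and $0<d<d(p)$. Choose $\nu\in(1,1/p)$ such that $\beta J(d)<1-1/\nu$.

For large $i$, consider the blocks with $i^\nu\le k<(i+1)^\nu$. Their lengths take $O(\ln i)$ values. Hence $M_i=i^{\nu-1+o(1)}$ of them have a common length $L^{(i)}\sim\beta\nu\ln i$. Let these blocks form group $i$. Independently in each group, use the prior of Lemma 3, scaled so that the chosen block has $\Theta_k=i^{-1/p}$. Since $p<1$, every realization lies in $\ell_2$.

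Put $u_i=ni^{-1/p}$. Fix $\delta\in(0,1)$, and let $I_n=\{i:\delta\le u_i\le1/\delta\}$. Since
$$\frac{\ln M_i}{L^{(i)}}\to\frac{1-1/\nu}\beta>J(d),$$
Lemma 3(b) gives, uniformly over $I_n$,
$$B_{ni}\ge(1-o(1))L^{(i)}\{h(u_i)+g_d(u_i)\}.$$
Put $P_n=\beta\nu p^2n^p\ln n$. Approximating sums by integrals, with the substitution $i=n^pu^{-p}$, we obtain
$$B_n\ge(1-o(1))P_n\int_\delta^{1/\delta}\{h(u)+g_d(u)\}u^{-p-1}du,\qquad H(n)\sim P_n\int_0^\infty h(u)u^{-p-1}du .$$
Here $H(n)$ is the same for every realization. Since $v_n=O(\ln n)$, condition (3) holds for any fixed $\varepsilon$ when $\mathcal N=\{n\ge n_0\}$ and $n_0$ is large.

A non-zero block with $k>S_n$ belongs to a group with $i\ge n^{1/\nu-o(1)}$. Since $\nu p<1$, we have $u_i\to0$ uniformly over these groups. Also $A_n=o(H(n))$, because $p>\gamma$. Thus $R_n^*\sim H(n)$.

By Lemma 2, every estimator has a signal for which
$$\liminf_{n\to\infty}\rho_n\ge(1-\varepsilon)^2\,\frac{\int_\delta^{1/\delta}\{h(u)+g_d(u)\}u^{-p-1}du}{\int_0^\infty h(u)u^{-p-1}du}.$$
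By (14), the right-hand side tends to $K(p,d)$ as $\varepsilon,\delta\to0$. Let $d\uparrow d(p)$ and take the supremum over $p\in(\gamma,1)$. By continuity this supremum is $K^*$. $\square$

## 6. Conclusion

For Gaussian filtering with known noise level, we have determined how much of the price of mimicking an oracle a single signal can sustain. For term-by-term oracles on $n$ coefficients, the order is $\ln n/\ln\ln n$, and the EP estimator has the best possible constants. For a fixed partition into logarithmic blocks, the minimax lower limit of the ratio is the explicit constant $K^*>1$.

Theorem 2 does not cover partitions that are redrawn as $n$ grows, such as blocks of common length $\lfloor\ln n\rfloor$, because their energies $\Theta_k$ change with $n$. The exact constant for such partitions is left open, as is the block analogue of the average in (7).
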